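# Robust Stochastic Convex Optimization up to the Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much corruption convex optimization can withstand when it is driven by a stream of gradient samples. A single estimate cannot survive a corruption rate $\eta\ge1/2$, so we allow a list of candidates. We show that a second sharp threshold lies at $\eta=2/3$. For smooth and strongly convex objectives and any $\eta<2/3$, a clipped gradient method with two coupled iterates converges geometrically. It has the iteration complexity of gradient descent, nearly linear memory and an error of optimal order, even with infinite variance. At $\eta=2/3$, the required number of candidates jumps from two to at least the order of the condition number. For non-smooth objectives and $\eta<2/3$, accuracy $\varepsilon$ is reached with $\mathrm{poly}(1/\varepsilon)$ samples and candidates in any dimension. At $\eta=2/3$, no list of polynomial size suffices, even with unlimited samples and exact inlier gradients.

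## 1 Introduction

Stochastic gradient descent (SGD) learns from a stream of noisy gradients, each evaluated at a single point. One aberrant sample can ruin it, which has motivated many robust variants (Prasad et al., 2020; Karimireddy et al., 2021; Diakonikolas et al., 2022).

We consider the problem
$$\min_\theta\ \mathcal L(\theta)$$
for convex $\mathcal L$, in the model of Merad and Gaïffas (2024). Each gradient sample is replaced, with probability $\eta$, by an outlier that may depend on the current iterate. These authors show that quantile clipping tolerates a rate $\eta$ limited by the conditioning of $\mathcal L$, and they name higher corruption rates as a direction for future work. We ask how high the rate can be.

For $\eta\ge1/2$, the outliers can imitate a second objective. One must then return a list containing a good point, as in list-decodable learning (Balcan et al., 2008; Charikar et al., 2017). At a fixed $\theta$, it is easy to compute a few vectors, one of which is close to $\nabla\mathcal L(\theta)$. However, these vectors carry no labels, so nothing links the true gradient at one point to the true gradient at the next. Following every possibility gives a list that is exponential in the number of iterations. We show that this explosion is avoidable when $\eta<2/3$, and that our guarantees become impossible at $\eta=2/3$.

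**Contributions.** We prove the following results.

- For a smooth and strongly convex objective with condition number $\kappa$ and any $\eta<2/3$, *two* candidates suffice. They are computed by a clipped gradient method that converges at the rate $e^{-\Omega(T/\kappa)}$ to an error of optimal order (Theorem 1).
- This is sharp. Acceleration is impossible for $\eta\ge1/2$, and $\Omega(\kappa)$ candidates are needed for $\eta\ge2/3$ (Proposition 1).
- For a Lipschitz convex objective and $\eta<2/3$, polynomially many samples and candidates suffice, independently of the dimension (Theorem 2).
- This is also sharp. For $\eta\ge1-1/k$, the list must have size at least $\exp(\log^{k-1-o(1)}(1/\varepsilon))$, which is superpolynomial from $\eta=2/3$ on (Theorem 3).

The resulting list sizes are as follows.

| Objective | $\eta<1/2$ | $1/2\le\eta<2/3$ | $\eta\ge2/3$ |
|---|---|---|---|
| Smooth, strongly convex | $1$ | $2$ | $\Omega(\kappa)$ |
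| Lipschitz, convex | $1$ | $\varepsilon^{-\Theta(1)}$ | $\ge\exp(\log^{2-o(1)}(1/\varepsilon))$ |

**Related works.** The robust gradient methods cited above need a majority of inliers, as do the distributed methods of Yin et al. (2018) and Alistarh et al. (2018). Works that go past $1/2$ use more information than a gradient stream provides. Charikar et al. (2017) obtain short lists for strongly convex losses, but they observe each sampled loss as a whole function, which links its gradients across points. Cao et al. (2021) rely on a trusted dataset. Liu et al. (2024) prune a list of models by having each client evaluate all of them and vote. We know of no earlier work that identifies the threshold $2/3$.

We borrow three standard tools. Lemma 1 adapts the distance-based selection rule of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). The proof of Theorem 2 uses online gradient descent (Zinkevich, 2003) and the perceptron argument (Novikoff, 1962).

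**Agenda.** Section 2 states the assumptions and reduces the stream to an oracle with two answers. Section 3 treats strongly convex objectives and Section 4 treats non-smooth ones. All proofs are in Appendix A.

## 2 Preliminaries

We work in $\mathbb R^d$ with the Euclidean norm and write $\mathrm{clip}(g,\tau)=\min(1,\tau/\|g\|)\,g$. Section 3 uses the following assumption.

**Assumption 1.** The objective $\mathcal L:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its minimizer satisfies $\|\theta_0-\theta^\star\|\le R$ for known $\theta_0$ and $R$. We set $\kappa=L/\mu$.

Section 4 replaces it with the next one.

**Assumption 2.** The objective $\mathcal L$ is convex on a known convex compact set $\Theta$ of diameter at most $R$. At each $\theta\in\Theta$ it has a subgradient, denoted $\nabla\mathcal L(\theta)$, of norm at most $\Lambda$.

The last two assumptions describe the samples.

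**Assumption 3 ($\eta$-corruption).** At each step the algorithm chooses $\theta$. With probability $1-\eta$, independently of the past, it receives a fresh inlier $\widetilde G(\theta)$ with mean $\nabla\mathcal L(\theta)$. Otherwise it receives an arbitrary vector, which may depend on the whole past.

**Assumption 4.** There are $q\ge1$ and $A_q,B_q\ge0$ such that
$$\mathbb E\big[\|\widetilde G(\theta)-\nabla\mathcal L(\theta)\|^q\big]^{1/q}\le A_q\|\theta-\theta^\star\|+B_q .$$
Under Assumption 2, we take $A_q=0$.

These are essentially the corruption and moment conditions of Merad and Gaïffas (2024), without the restriction $\eta<1/2$. Our lower bounds only use outliers whose law is a fixed function of $\theta$.

For $\eta<2/3$, set $\zeta=(2/3-\eta)/2$ and $C_\eta=5\zeta^{-1/q}$. Draw $n$ samples $G_1,\dots,G_n$ at a point $\theta$. Let $S_i$ index the $\lfloor n/3\rfloor+1$ samples closest to $G_i$, and let $\rho_i$ be the largest of their distances to $G_i$. Scan the samples by increasing $\rho_i$, and keep $G_i$ if $S_i$ is disjoint from the sets of the samples already kept. At most two samples are kept.

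We call this operation a *query*. We denote its output by $\mathcal G(\theta)$, and repeat an entry if needed so that there are exactly two.

**Lemma 1.** *Under Assumptions 3 and 4 with $\eta<2/3$, with probability at least $1-e^{-2n\zeta^2}$ given the past, some $g\in\mathcal G(\theta)$ satisfies*
$$\|g-\nabla\mathcal L(\theta)\|\le C_\eta\big(A_q\|\theta-\theta^\star\|+B_q\big).\tag{1}$$

## 3 Strongly Convex Objectives

Our method keeps two iterates $x$ and $y$. For $e\in\{x,y\}$, we write $\bar e$ for the other one.

The idea is to keep $\mathcal L$ nearly monotone on the segment between them. The true gradient at $e$ then makes an obtuse angle with $e-\bar e$ if $e$ is the better endpoint, and an acute angle otherwise. This geometric test replaces the missing labels. Clipping both steps at the same threshold ensures that the move of a false iterate cannot destroy the test at the true one.

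> **Algorithm 1: Paired clipped SGD**
>
> Start from $x=y=\theta_0$ and $\tau=\max(LR,\tau_{\min})$. Repeat the following until $T$ advances or $5T$ iterations have been made, then return $\{x,y\}$.
>
> 1. Set $r=\|x-y\|$, $\ \lambda=\tau+\mu r/28$ and $\Psi=\lambda r+\tau^2/L$. If $r=0$, let $g_x,g_y$ be the two entries of $\mathcal G(x)$ and go to step 4. Otherwise query $\mathcal G(x)$ and $\mathcal G(y)$.
> 2. **Merge.** If some $e$ has $\langle g,e-\bar e\rangle\le7\Psi$ for both $g\in\mathcal G(e)$, set $\bar e\leftarrow e$ and end the iteration.
> 3. **Retreat.** Let $E$ be the set of $e$ with $\langle g,e-\bar e\rangle\ge2\lambda r$ for both $g\in\mathcal G(e)$. If $E\neq\emptyset$, move each $e\in E$ towards $\bar e$ by $\min(\lambda/L,r/|E|)$ and end the iteration. Otherwise let $g_e\in\mathcal G(e)$ minimize $\langle g,e-\bar e\rangle$.
> 4. **Advance.** Set $e\leftarrow e-\mathrm{clip}(g_e,\tau)/L$ for both iterates. Then set $\tau\leftarrow\max\big(\tau_{\min},(1-\tfrac1{1000\kappa})\tau\big)$.

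**Theorem 1 (Two candidates suffice).** *Let Assumptions 1, 3 and 4 hold with $\eta<2/3$ and $A_q\le\mu/(200C_\eta)$. Run Algorithm 1 with $\tau_{\min}=2C_\eta B_q$ and $n=\lceil\log(10T/\delta)/(2\zeta^2)\rceil$. It uses at most $10nT$ samples and, with probability at least $1-\delta$,*
$$\min_{e\in\{x,y\}}\|e-\theta^\star\|\le\max\Big(100\,\kappa R\exp\Big(-\frac{T}{1000\kappa}\Big),\ \frac{200\,C_\eta B_q}{\mu}\Big).$$

The proof is given in Appendix A.2, with no attempt to optimize the constants. The method stores $O(nd)$ numbers and needs $O(\kappa\log(\kappa R/\epsilon))$ iterations to reach any distance $\epsilon$ above the noise floor.

Theorem 1 may be compared with Merad and Gaïffas (2024, Theorem 1), which requires $\eta^{1-1/q}\lesssim\mu/(L+A_q)$. Here the admissible corruption rate does not depend on $L$. Their error bound is better for small $\eta$, since it vanishes with $\eta$. The next statement shows that ours cannot be improved in the regime we study.

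**Proposition 1.** *Let $d=1$, $\kappa\ge3$ and $N=\lfloor(\kappa-1)/2\rfloor$. Consider an algorithm that returns $m$ points. In (i) and (ii), suppose that one of them is within $R/\kappa$ of $\theta^\star$ with probability at least $1/2$, whenever Assumptions 1, 3 and 4 hold with $A_q=B_q=0$.*

*(i) If $\eta\ge2/3$, then $m\ge N/2$, whatever the number of samples.*

*(ii) If $\eta\ge1/2$ and at most $T$ samples are used, then $T+m\ge N/2$.*

*(iii) If $\eta\ge1/2$, $m=2$ and $R\ge B_q/\mu$, then on some instance both points are at distance at least $B_q/(4\mu)$ from $\theta^\star$ with probability at least $1/3$.*

Proposition 1 is proved in Appendix A.3. Part (ii) rules out the $\sqrt\kappa$ complexity of accelerated methods.

## 4 Non-Smooth Objectives

Without smoothness, the true gradient can jump from one entry of the list to the other, and two candidates no longer suffice. For instance, the functions $|\theta-a|$ with $a\in[0,1]$ all have subgradients in $\{-1,1\}$. They are therefore indistinguishable for $\eta\ge1/2$, and accuracy $\varepsilon$ requires $\Omega(1/\varepsilon)$ candidates. Below $2/3$, the cost nevertheless remains polynomial in every dimension.

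**Theorem 2 (Polynomial complexity below $2/3$).** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 2, 3 and 4 hold with $\eta<2/3$, and let $\varepsilon,\delta\in(0,1/2)$ satisfy $C_\eta B_q\le c\,\varepsilon\Lambda$. There is an algorithm that uses at most $\varepsilon^{-C}\zeta^{-2}\log(1/\delta)$ samples and returns a set $Z$ of at most $\varepsilon^{-C}$ points such that, with probability at least $1-\delta$,*
$$\min_Z\mathcal L\le\min_\Theta\mathcal L+\varepsilon\Lambda R .$$

The proof is given in Appendices A.4 and A.5. It maintains a claim that *some* convex function consistent with the answers rises steeply between a base point and a cloud of candidates. That function occupies one entry of each list, which leaves a single entry for the candidates. So either ordinary gradient descent makes progress on the cloud, or we find a function that is steeper by a constant factor. Each outcome can occur only $O(\log(1/\varepsilon))$ times along a branch of the search. Unlike Algorithm 1, this procedure is not claimed to run in polynomial time.

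A third entry breaks this argument, and the next result shows that no other argument can replace it.

**Theorem 3 (Superpolynomial lists from $2/3$ on).** *Let $k\ge2$ be an integer and $\eta\ge1-1/k$. There is $c_k>0$ such that, for all small $\varepsilon$, the following holds on some polytope $\Theta$ of dimension $\log^{O(k)}(1/\varepsilon)$. Any algorithm that achieves $\min_Z\mathcal L\le\min_\Theta\mathcal L+\varepsilon\Lambda R$ with probability at least $1/2$, under Assumptions 2, 3 and 4 with $B_q=0$, needs lists of size*
$$|Z|\ \ge\ \exp\bigg(c_k\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{k-1}\bigg),$$
*whatever the number of samples.*

The proof is given in Appendix A.6. It constructs that many convex functions which have disjoint sets of approximate minimizers, and yet share at most $k$ subgradients at each point. Taking $k=3$ and combining with Theorem 2, we conclude that Lipschitz convex optimization has polynomial sample and list complexity *if and only if* $\eta<2/3$.

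## 5 Conclusion

Convex optimization from a corrupted gradient stream remains tractable past the classical breakdown point $1/2$. Up to $2/3$, it takes two candidates in the smooth strongly convex case and polynomially many in the non-smooth case. Both statements fail at $2/3$.

Several questions remain open. We do not know whether Theorem 2 can be achieved in polynomial time, or for which rates smooth objectives admit lists of size polynomial in $\kappa$. Our error floor also inherits the dimension dependence of $B_q$. The optimization arguments only use (1), so a better gradient estimator can be substituted directly.

# Supplementary Material

## A Proofs

### A.1 Preliminary lemmas

*Proof of Lemma 1.* Let $\rho=\zeta^{-1/q}(A_q\|\theta-\theta^\star\|+B_q)$. By Markov's inequality, each sample is an inlier within $\rho$ of $\nabla\mathcal L(\theta)$ with probability at least $1-\eta-\zeta=1/3+\zeta$. These events are independent. By Hoeffding's inequality, more than $n/3$ of them occur with probability at least $1-e^{-2n\zeta^2}$.

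In that case, such an inlier $G_i$ has $\rho_i\le2\rho$. Its set $S_i$ meets the set $S_j$ of a kept sample with $\rho_j\le\rho_i$, possibly with $j=i$. Hence $\|G_j-\nabla\mathcal L(\theta)\|\le\rho_j+\rho_i+\rho\le5\rho$. ∎

We also use the following two facts.

**Fact 1.** For all $g$ and $\tau>0$, we have $\langle g,\mathrm{clip}(g,\tau)\rangle=\|g\|\min(\|g\|,\tau)\ge\tau\|g\|-\tau^2/4$.

**Fact 2** (Zinkevich, 2003). Let $\mathcal K$ be convex and compact with diameter at most $1$. Let $m_1\in\mathcal K$ and $m_{i+1}=\Pi_{\mathcal K}(m_i-g_i/\sqrt I)$, where $\Pi_{\mathcal K}$ is the projection and the $g_i$ are arbitrary with $\|g_i\|\le1$. Then $\frac1I\sum_{i\le I}\langle g_i,m_i-m\rangle\le1/\sqrt I$ for all $m\in\mathcal K$.

### A.2 Proof of Theorem 1

We work on the event that all queries, at most $10T$, satisfy (1). At each query, we fix an entry satisfying (1) and call it *correct*. Write $s=\tau/L$, so that
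$$\Psi=\tau r+\mu r^2/28+\tau s,\qquad \mu s\le\tau .$$
Define $P=24\tau\min(r+s,\,30\tau/\mu)\,\mathbf 1_{r>0}$. We show by induction that one iterate $e$, the *leader*, satisfies
$$\langle\nabla\mathcal L(e),e-\bar e\rangle\le6\Psi,\tag{2}$$
$$V:=\mathcal L(e)-\mathcal L(\theta^\star)+P\le5000\,\tau^2/\mu .\tag{3}$$
Both hold initially.

By strong convexity, (3) gives $\|e-\theta^\star\|\le100\tau/\mu$, which is the claimed bound after $T$ advances. Together with (1), it also shows that the correct entry has error at most $\tau$ at $e$, and at most $\tau+\mu r/200\le\lambda$ at $\bar e$.

**Identification.** Suppose that $r>0$, that no merge occurs and that $e\notin E$. One entry at $e$ has $\langle g,e-\bar e\rangle>7\Psi$, and the other has $\langle g,e-\bar e\rangle<2\lambda r$. By (2), the correct entry has $\langle g,e-\bar e\rangle\le6\Psi+\tau r\le7\Psi$. It is therefore the second one.

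**Merge.** After a merge, $r=0$ and (2) is trivial. If the leader is kept, $V$ decreases.

If $\bar e$ is kept, then $\langle\nabla\mathcal L(\bar e),\bar e-e\rangle\le7\Psi+\lambda r\le8\Psi$. Adding (2) and using strong convexity gives $\mu r^2\le14\Psi$. This reads $\mu r^2\le28\tau(r+s)$, so $r\le29\tau/\mu$ and $\lambda\le3\tau$. By convexity,
$$\mathcal L(\bar e)-\mathcal L(e)\le8\Psi\le24\tau(r+s)=P .$$
Since $P$ drops to zero, $V$ does not increase.

**Retreat.** Let $\rho\le\lambda/L$ be the length of the move, and use primes for the new values. The term $P$ does not increase, and (2) is trivial if $r'=0$. Let $D=\langle\nabla\mathcal L(e),e-\bar e\rangle/r$.

If $e\in E$, then $D\ge2\lambda-\tau\ge\lambda$, so the move does not increase $\mathcal L(e)$, by smoothness. Strong convexity gives $D'\le D-\mu\rho$. Meanwhile, $6\Psi/r=6(\tau+\mu r/28+\tau s/r)$ decreases by at most $12\mu\rho/28$. So (2) persists.

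If $e\notin E$, the leader does not move. Identification gives $D'=D\le2\lambda+\tau\le6\lambda'$, because $\lambda'\ge\lambda(1-1/28)$. So (2) persists.

**Advance.** If $r=0$, declare as leader the iterate that receives the correct entry. Otherwise use identification. In both cases, $g_e$ is correct and $\langle g_e,e-\bar e\rangle\le2\lambda r$. Since $\langle g_e,\mathrm{clip}(g_{\bar e},\tau)\rangle\le\tau\|g_e\|$, Fact 1 yields
$$\langle g_e,e'-\bar e'\rangle\le2\lambda r+\tau s/4 .$$
Moreover, $\|\nabla\mathcal L(e')-g_e\|\le\tau+Ls=2\tau$. From $r\le r'+2s$ we get
$$\lambda r\le\tfrac87\tau r'+\tfrac1{28}\mu r'^2+\tfrac{15}7\tau s .$$
Combining these bounds and using $\tau'\ge0.999\tau$, we obtain
$$\langle\nabla\mathcal L(e'),e'-\bar e'\rangle\le2\lambda r+\tau s/4+2\tau r'\le5\big(\tau r'+\mu r'^2/28+\tau s\big)\le6\Psi' .$$
This proves (2).

For (3), smoothness and Fact 1 give $\mathcal L(e')\le\mathcal L(e)-s\|\nabla\mathcal L(e)\|+3\tau s$. Also $P'\le P+72\tau s$. Hence
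$$V'\le V-s\|\nabla\mathcal L(e)\|+75\tau s .$$
If $V\le4720\tau^2/\mu$, then $V'\le4795\tau^2/\mu$. Otherwise, since $P\le720\tau^2/\mu$, strong convexity gives
$$\|\nabla\mathcal L(e)\|^2\ge2\mu(V-P)\ge8000\tau^2,$$
so that $V'\le V-14\tau s$. In both cases,
$$V'\le(5000-14/\kappa)\,\tau^2/\mu\le5000\,\tau'^2/\mu .$$

**Number of iterations.** It remains to check that $T$ advances occur within $5T$ iterations. A merge, or a retreat ending with $r'=0$, is followed by an advance. There are at most $T$ of these before the $T$-th advance.

Any other retreat multiplies $\lambda$ by at most $1-1/(28\kappa)$. An advance multiplies $\lambda$ by at most $1+1/(14\kappa)$, and no other step increases it. Finally, $\lambda\ge\tau$ stays above $\exp(-T/(500\kappa))$ times its initial value. There are therefore at most $2T+28T/500\le3T$ such retreats. ∎

### A.3 Proof of Proposition 1

Take $\theta_0=0$ and $w=2R/(\kappa-1)$. Choose intervals $I_1,\dots,I_N\subset[-R,R]$ of length $w$, at distance at least $w$ from each other. Let $\psi_j$ equal $-1$ to the left of $I_j$, equal $1$ to its right, and be affine on $I_j$.

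Define $\mathcal L_j$ by $\mathcal L_j'(\theta)=\mu\theta+\mu R\psi_j(\theta)$. It satisfies Assumption 1 and its minimizer lies in $I_j$. Any point is within $R/\kappa<w/2$ of at most one of these minimizers.

(i) At each $\theta$, the derivatives $\mathcal L'_j(\theta)$ take at most three values. The uniform law on these values gives each of them mass at least $1/3\ge1-\eta$. It is thus a valid corrupted law for every $j$. The output does not depend on $j$, so the success probability averaged over $j$ is at most $m/N$.

(ii) Outside $I_j$, the uniform law on $\{\mu\theta\pm\mu R\}$ is valid for $\mathcal L_j$. Run the algorithm with this law everywhere. This run can be coupled with the run on $\mathcal L_j$ until a sample is requested in $I_j$. The average success probability is therefore at most $(T+m)/N$.

(iii) Let the samples be $\mu\theta-\xi$, with $\xi$ uniform on $\{-B_q,0,B_q\}$. This law is valid when the inlier $\xi$ is uniform on any two of the three values. The three corresponding minimizers are at least $B_q/(2\mu)$ apart, so any two points miss one of them by at least $B_q/(4\mu)$. ∎

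### A.4 Proof of Theorem 2

Rescale so that $\Lambda=R=1$, and project all list entries onto the unit ball. Set $\sigma=c\varepsilon$.

Call a function $F$ *compatible* if it is convex and 1-Lipschitz on $\Theta$ and if, at every point queried so far, some entry is within $\sigma$ of a subgradient of $F$. We fix one such entry and call it the *entry of $F$*. Repeated queries reuse the stored answer. If $g$ is the entry of $F$ at $x$, then
$$F(y)\ge F(x)+\langle g,y-x\rangle-\sigma\|y-x\|\qquad\text{for all }y\in\Theta.\tag{4}$$

**Proposition 2.** *For $c$ small enough and any finite $Y\subset\Theta$, one can make $\varepsilon^{-O(1)}(1+\log|Y|)$ queries, at points forming a set $Z$, such that $\min_Zf\le\min_Yf+\varepsilon$ for every compatible $f$.*

We prove this in Appendix A.5 and first deduce Theorem 2. Start from $Y_0=\{y_0\}$ with $y_0\in\Theta$. In epoch $t$, apply Proposition 2 afresh to $Y_t$, obtaining $Z_t$. Then set
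$$Y_{t+1}=\{\Pi_\Theta(y-\varepsilon g):\ y\in Y_t,\ x\in Z_t,\ g\in\mathcal G(x)\}.$$
After $\lfloor\varepsilon^{-2}\rfloor+1$ epochs, output all queried points.

Since $\log|Y_{t+1}|\le\log|Y_t|+\log(2|Z_t|)$, the total number $Q$ of queries satisfies $Q\le\varepsilon^{-O(1)}\log(2Q)$. Hence $Q\le\varepsilon^{-O(1)}$. By Lemma 1 with $n=O(\zeta^{-2}\log(1/(\varepsilon\delta)))$, all queries satisfy (1) with probability at least $1-\delta$.

Let $\theta^\star$ minimize $\mathcal L$, and consider $y_t\in Y_t$. The function
$$f=\max_{x\in Z_t}\big(\mathcal L(x)+\langle\nabla\mathcal L(x),\cdot-x\rangle\big)$$
is compatible in epoch $t$, lies below $\mathcal L$, and equals $\mathcal L$ on $Z_t$. There are two cases.

- If $\langle\nabla\mathcal L(x),y_t-\theta^\star\rangle\le2\varepsilon$ for all $x\in Z_t$, then $f(y_t)\le\mathcal L(\theta^\star)+2\varepsilon$. Proposition 2 gives $\min_{Z_t}\mathcal L\le\mathcal L(\theta^\star)+3\varepsilon$.
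- Otherwise, some entry has $\langle g,y_t-\theta^\star\rangle\ge\varepsilon$. Then $y_{t+1}=\Pi_\Theta(y_t-\varepsilon g)$ belongs to $Y_{t+1}$ and satisfies $\|y_{t+1}-\theta^\star\|^2\le\|y_t-\theta^\star\|^2-\varepsilon^2$.

The second case cannot occur in every epoch. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

### A.5 Proof of Proposition 2

Fix a small absolute constant $\Delta$ and set $\gamma=\Delta^2/4$. Until the final counting step, the constants hidden in $O(\cdot)$ do not depend on $\Delta$. We take $c\le\Delta^2/10^4$.

#### The recursive procedure

A call $\mathrm{Solve}(X,z,\lambda,\text{claim})$ receives a set $X\subset Y$, a base point $z\in\Theta$ and a level $\lambda>0$. We write $[t,m]=tz+(1-t)m$.

The claim is either empty or a pair $(u,p)$ with $0<p\le1/2$ and $up\ge\lambda/1000$. A *witness* of $(u,p)$ is a compatible $F$ such that
$$F([t,m])-F(z)\ \ge\ H(t):=u\,(2-t/p)\qquad\text{for all }t\in[0,1],\ m\in\mathrm{conv}\,X .$$
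The *strength* of the claim is $\Phi=up=\max_t tH(t)$. For the empty claim, we set $\Phi=\lambda/1000$.

Calls may *set aside* some points of $Y$. A pair $(f,y)$ is *open* if:

- $f$ is compatible, and $y\in X$ has not been set aside;
- $f(z)\le f(y)+\lambda$;
- $f(x)>f(y)+\varepsilon$ at every queried $x$.

By (4), if $(f,y)$ is open and $g$ is the entry of $f$ at $x$, then
$$y\in N_x(g):=\{y'\in X:\langle g,y'-x\rangle<0\}.\tag{5}$$

A call returns either *done*, meaning that no pair is open, or *refuted*, meaning that its claim is nonempty and has no witness. Both conclusions remain true after further queries.

If $\lambda\le\varepsilon$, the call queries $z$ and returns done. If $\Phi>1$, it returns refuted, since compatible functions vary by at most 1. Otherwise it performs *rounds*, which delete from $X$ points that belong to no open pair. When $|X|\le n_0$, for a threshold $n_0$ fixed later, it sets $X$ aside and returns done.

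#### Certificates

A probability $\nu$ on the current set $X$ is *admissible* if all its weights are at most $2/|X|$. Let $\nu_0$ be the uniform law. Write $m_\nu$ for the mean of $\nu$, and
$$S_\nu(g)=\mathbb E_\nu\langle g,y-m_\nu\rangle_+=\mathbb E_\nu\langle g,y-m_\nu\rangle_- .$$

Consider a tuple $(t,\nu,g,b)$ with $t\in(0,1)$, $\nu$ admissible, $x=[t,m_\nu]$, $g\in\mathcal G(x)$ and $b\in\mathbb R$. We call it a *certificate* if the affine function $a=b-\sigma+\langle g,\cdot-x\rangle$ satisfies
$$\mathbb E_\nu\big(a([t,y])-v\big)_+\ge\gamma v,\qquad\text{where }v=(1+\gamma)\Phi/t.\tag{6}$$
A compatible $F$ *fits* the certificate if its entry at $x$ is $g$ and $F(x)-F(z)\ge b$. By (4), this implies $F-F(z)\ge a$.

**Lemma 2.** *From a certificate, one can compute an index $j\ge0$, a set $X'\subset X$ with $|X'|\ge4^{-j-1}|X|$, and a claim of strength at least $(1+\gamma/2)^{j+1}\Phi$. Every $F$ that fits the certificate is a witness of this claim on $X'$.*

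*Proof.* Let $v_j=v\,(1+\gamma(2^j-1)/2)$ and $X_j=\{y\in X:a([t,y])\ge v_j\}$. The left side of (6) is at most $\sum_{j\ge0}\gamma v2^{j-1}\nu(X_j)$. So $\nu(X_j)\ge4^{-j}/2$ for some $j$. We take $X'=X_j$, and admissibility gives the size bound.

Let $H'$ be the affine function with $H'(t)=v_j$ and $H'(1)=\min(a(z),0)$. It has the form $H'(t')=u'(2-t'/p')$ with $0<p'\le1/2$, and
$$u'p'\ge tv_j\ge(1+\gamma/2)^{j+1}\Phi .$$
If $F$ fits, then $a(z)\le0$. For $m\in\mathrm{conv}\,X'$, the affine function $t'\mapsto a([t',m])-H'(t')$ vanishes at $1$ and is nonnegative at $t$. It is therefore nonnegative on $[0,1]$. ∎

Each round is *closed* with at most eight certificates and a final action. We first call $\mathrm{Solve}(X',z,\lambda,\cdot)$ on the sets and claims given by Lemma 2, in order of decreasing index $j$. As soon as one call returns done, we delete its set $X'$ and the round ends.

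If all these calls are refuted, no compatible function fits any of the certificates. We then take the final action, which is one of the following.

- **Refute.** Return refuted.
- **Discard $X'$.** Delete a set $X'$ known to contain no point of an open pair.
- **Descend to $z'$ on $X'$.** This requires that every open pair with $y\in X'$ has $f(z')\le f(y)+0.99\lambda$. Call $\mathrm{Solve}(X',z',0.99\lambda,\cdot)$. If it returns done, delete $X'$. Otherwise return refuted.

In the last two actions, we always have $|X'|\ge\gamma|X|$. A descent passes the claim $(u/8,1/4)$. It passes the empty claim instead if the current claim is empty or if $u/32<0.99\lambda/1000$. When a nonempty claim is passed, we will check that every current witness also witnesses it.

#### A round with the empty claim

Query $x=[1/2,m_{\nu_0}]$. For each entry with $S_{\nu_0}(g)\ge\lambda/20$, the tuple $(1/2,\nu_0,g,-\lambda/100)$ is a certificate. Indeed, $v\le\lambda/400$ and the left side of (6) is at least $\lambda/40-\lambda/100-\sigma-v$.

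Let $X'$ be the set of $y$ such that $\langle g,y-m_{\nu_0}\rangle\ge-\lambda/2$ for all the other entries $g$. Markov's inequality gives $|X'|\ge4|X|/5$. We close the round with these certificates and descend to $x$ on $X'$.

To justify the descent, let $(f,y)$ be open with $y\in X'$. Since $f$ fits no certificate, either $f(x)<f(z)-\lambda/100$, or its entry is one of the other entries. In the second case, (4) gives
$$f(x)\le f([1/2,y])+\lambda/4+\sigma\le f(y)+3\lambda/4+\sigma .$$
In both cases, $f(x)\le f(y)+0.99\lambda$.

#### A round with claim $(u,p)$

Here $\lambda\le500u$, and hence $\sigma\le\Delta^2u/10$. Set $t_\pm=(1\pm\Delta)p$ and $\omega=4\Delta^2u$. For $t\in\{t_-,p,t_+\}$, the number $v$ in (6) satisfies
$$H(t)\le v\le2u\qquad\text{and}\qquad v+\sigma+\gamma v\le H(t)+\omega,\tag{7}$$
because $0\le\Phi/t-H(t)\le2\Delta^2u$. Define the *slope* of an entry $g$ at $[t,m]$ by $\mathrm{sl}(g)=p\langle g,m-z\rangle$.

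A witness $F$ is *tight at $m$* if $F([t,m])-F(z)\le H(t)+\omega$ for $t=t_\pm$. By convexity, this then holds for all $t\in[t_-,t_+]$.

For admissible $\nu$, querying $[t_\pm,m_\nu]$ gives four tuples $(t_\pm,\nu,g,H(t_\pm)+\omega)$. They are certificates by (7) and Jensen's inequality, and we denote them by $\mathcal C(\nu)$. A witness that fits none of them is tight at $m_\nu$.

For $t\in\{t_-,p\}$, a witness $F$ that is tight at $m\in\mathrm{conv}\,X$ has two properties.

**(T1)** *Its entry $g$ at $[t,m]$ has slope at least $u/2$.* Indeed, by (4),
$$\frac{t_+-t}{p}\,\mathrm{sl}(g)+\sigma\ \ge\ F([t,m])-F([t_+,m])\ \ge\ \frac{t_+-t}{p}\,u-\omega ,$$
and $(t_+-t)/p\ge\Delta$.

**(T2)** *It witnesses $(u/8,1/4)$ with base point $z'=[t,m]$.* Indeed, for $y\in\mathrm{conv}\,X$, we can write $t'z'+(1-t')y=[t't,m']$ with $m'\in\mathrm{conv}\,X$. At this point,
$$F-F(z')\ge H(t't)-H(t)-\omega\ge\frac u2(1-t')-\frac u4=\frac u8(2-4t').$$

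The round uses two subroutines, either of which may close it.

**Inspect$(t,\nu)$**, for $t\in\{t_-,p\}$ and $\nu$ admissible. Write $m=m_\nu$ and query $x=[t,m]$.

1. Suppose that no entry has both $\mathrm{sl}(g)\ge u/2$ and $S_\nu(g)\le2\omega$. Each entry with slope at least $u/2$ then gives a certificate $(t,\nu,g,H(t))$, by (7) and $(1-t)S_\nu(g)\ge\omega$. Close with these and $\mathcal C(\nu)$, and refute. This is valid because, by (T1), every witness fits one of these certificates.

   Otherwise, let $g$ be such an entry and let $g'$ be the other one. Since
   $$\langle g,y-x\rangle=\langle g,y-m\rangle+(t/p)\,\mathrm{sl}(g),\tag{8}$$
   Markov's inequality gives $\nu(N_x(g))\le32\Delta^2$.

2. Let $X'=\{y\notin N_x(g):\langle g',y-m\rangle\ge-\lambda/4\}$. If $\nu(X')\ge\Delta^2$, close with $\mathcal C(\nu)$ and descend to $x$ on $X'$. The claim transfers by (T2). By (5), an open pair with $y\in X'$ has entry $g'$, so
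   $$f(x)\le f([t,y])+\lambda/4+\sigma\le f(y)+0.99\lambda .$$

   Otherwise, $\nu\{\langle g',y-m\rangle\ge-\lambda/4\}\le33\Delta^2$. In particular, $S_\nu(g')\ge\lambda/8$.

3. If $S_\nu(g')\ge10^4\omega$, then $(t,\nu,g',-\lambda)$ is a certificate. Indeed, the left side of (6) is at least
   $$S_\nu(g')/2-33\Delta^2(\lambda+\sigma+v)\ge\gamma v .$$
   Close with it and discard $X\setminus N_x(g)$. To justify this, note that an open pair has $f(x)>f(y)\ge f(z)-\lambda$. Since $f$ does not fit, its entry is $g$, and (5) applies.

4. If $\mathrm{sl}(g')\ge u/4$, then (8) applied to $g'$ gives $\nu(N_x(g'))=O(\Delta^2)$. Close with no certificate and discard $X\setminus(N_x(g)\cup N_x(g'))$, which is valid by (5).

If Inspect does not close the round, it returns $(g,g')$ with
$$\mathrm{sl}(g)\ge\frac u2,\quad\mathrm{sl}(g')<\frac u4,\quad S_\nu(g)+S_\nu(g')+\lambda=O(\omega),\quad\nu(N_x(g))\le32\Delta^2.\tag{9}$$

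**Probe$(\nu)$**, for $\nu$ admissible. Let $J=\lceil\log_2(1/\sigma)\rceil$. For $j\in\{0,\dots,J,\infty\}$, set $\nu_j=\nu+2^{-j}(\nu_0-\nu)$ and $x_j=[t_-,m_{\nu_j}]$. Run Inspect$(t_-,\nu_j)$ for each $j$, obtaining $(g_j,g_j')$.

Write $d_j(g)=\langle g,x_\infty-x_j\rangle_+$. For a compatible $F$, let $D_F=\sum_{j=1}^Jd_j(h_j)$, where $h_j$ is the entry of $F$ at $x_j$. Then
$$F(x_\infty)-F(x_0)-2\sigma\ \le\ D_F\ \le\ 2\big(F(x_\infty)-\min_jF(x_j)\big)+\sigma .\tag{10}$$

For the left inequality, sum the bounds $F(x_j)-F(x_{j-1})\le d_j(h_j)+\sigma2^{-j}$ given by (4), and use $F(x_\infty)-F(x_J)\le\sigma$.

For the right inequality, replace each $h_j$ by the exact subgradient, which changes $D_F$ by at most $\sigma$. By convexity, once a term is positive, all later terms are positive. Each positive term is at most twice the increase of $F$ from $x_j$ to the next point, and these increases telescope.

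Probe then makes two tests.

1. If $\sum_{j=1}^Jd_j(g_j)>2\omega+\sigma$, close with $\mathcal C(\nu)$ and $\mathcal C(\nu_0)$, and refute. To justify this, let $F$ be a witness that is tight at $m_\nu$ and $m_{\nu_0}$. By convexity, it is tight between them. Its entries are then the $g_j$, by (T1) and (9). Its values at the points $x_j$ differ by at most $\omega$, which contradicts (10).

2. Let $D'=\sum_{j=1}^Jd_j(g'_j)$. Suppose that $D'>C_1\omega$, where $C_1$ is a large absolute constant. For $j\ge1$ we have $\nu\le2\nu_j$, so $\nu(N_{x_j}(g_j))\le64\Delta^2$. By Markov's inequality and (9), there is a set $X'$ with $\nu(X')\ge1/2$ on which
   $$\sum_{1\le j\le J:\ y\in N_{x_j}(g_j)}d_j(g_j')\le\frac{D'}2\qquad\text{and}\qquad\max_{h\in\mathcal G(x_\infty)}\langle h,m_\nu-y\rangle\le O(\omega).$$
   Let $(f,y)$ be open with $y\in X'$. By (5), $D_f\ge D'/2$, so (10) gives $f(x_\infty)\ge f(y)+D'/4-\sigma$. On the other hand, (4) and (9) give
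   $$f(x_\infty)\le f([t_-,y])+O(\omega)\le f(y)+O(\omega).$$
   These bounds contradict each other for large $C_1$. So we close with no certificate and discard $X'$.

If Probe does not close the round, (10) shows that every compatible $f$ satisfies
$$f([t_-,m_\nu])\le f(x_0)+O(\omega).\tag{11}$$

**The round itself.** Run Inspect$(t_-,\nu_0)$, obtaining $(g_0,g_0')$ at $x_0$. Let $\mathcal K$ be the set of means of admissible laws, and let $I=\lceil16/\lambda^2\rceil$. Run the iteration of Fact 2 on $\mathcal K$ as follows. At the iterate $m_i=m_\nu$, run Probe$(\nu)$ and Inspect$(p,\nu)$. Use as gradient the second vector returned by this last call, which we denote by $h_i$.

Suppose that none of these calls closes the round. Let $(f,y)$ be open with $y\notin N_{x_0}(g_0)$. The entry of $f$ at $x_0$ is $g_0'$, so (4) and admissibility give
$$f([p,m_i])\ge f(x_0)-\Delta\,\mathrm{sl}(g_0')-2S_{\nu_0}(g_0')-\sigma .$$
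Let $h$ be the entry of $f$ at $[p,m_i]$. By (4), (9) and (11),
$$\Delta\,\mathrm{sl}(h)\le f([t_-,m_i])-f([p,m_i])+\sigma\le\Delta u/4+O(\Delta^2u)<\Delta u/2 .$$
Hence $h=h_i$ for every $i$. In other words, the iteration has followed the entries of $f$.

The affine function $\varphi(y)=\frac1I\sum_i\langle h_i,m_i-y\rangle$ is at most $\lambda/4$ on $\mathcal K$, by Fact 2. The mean of any set containing at least half of $X$ lies in $\mathcal K$. So fewer than half of the points of $X$ have $\varphi>\lambda/4$, and
$$X'=\{y\in X:\varphi(y)\le\lambda/4\}\setminus N_{x_0}(g_0)$$
has size at least $|X|/4$.

Write $\frac1I\sum_im_i=m_{\bar\nu}$ with $\bar\nu$ admissible, and let $z'=[p,m_{\bar\nu}]$. For an open pair with $y\in X'$, convexity and (4) give
$$f(z')\le f([p,y])+(1-p)\varphi(y)+\sigma\le f(y)+0.99\lambda .$$
We close with $\mathcal C(\bar\nu)$ and descend to $z'$ on $X'$. The claim transfers by (T2).

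This completes the description of Solve and the proof that its answers are valid. A round makes $O(\varepsilon^{-2}J)$ queries, not counting recursive calls.

#### Counting the queries

Fix $K$ with $0.99^{-K}\ge32$. Define the *budget* of a call by
$$b=\bigg\lfloor\frac{\log\big((\lambda/\varepsilon)^K/\Phi\big)}{\log(1+\gamma/2)}\bigg\rfloor .$$
A call with negative budget returns immediately. A certificate of index $j$ lowers the budget by at least $j+1$. A descent divides $\Phi$ by at most $16$, so it lowers the budget by at least $1$.

The *cost* of a call is its number of rounds and set-aside operations, including those of its recursive calls. Let $A=31/\gamma$ and $s=|X|/n_0$. We show by induction on $b$ that the cost is at most $A^{b+1}\sqrt{\max(1,s)}$. This is clear if $b<0$ or $s\le1$.

Consider a round that deletes points. Let $j$ be the index of its successful certificate, or $j=0$ if it reaches its final action. We have $j\le b$, since otherwise that certificate would have strength above 1 and be refuted.

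The round makes at most nine calls. By the order in which certificates are tried, all have budget at most $b-j-1$. If the round starts at size $s_i>1$, it therefore costs at most $10A^{b-j}\sqrt{s_i}$. It deletes a fraction at least $\gamma4^{-j}$ of $X$, so
$$\sqrt{s_i}-\sqrt{s_{i+1}}\ge\gamma4^{-j}\sqrt{s_i}/2 .$$
Since $A\ge4$, its cost is at most $(20/\gamma)A^b(\sqrt{s_i}-\sqrt{s_{i+1}})$.

We sum over these rounds and add a possible refuting round or set-aside operation. The total is at most $(20/\gamma+11)A^b\sqrt s\le A^{b+1}\sqrt s$, as claimed.

Finally, call $\mathrm{Solve}(Y,z,1,\text{empty})$ with any $z\in\Theta$. It returns done, and its budget is $O(\log(1/\varepsilon))$. Hence $W:=A^{b+1}=\varepsilon^{-O(1)}$. Choose $n_0=|Y|/(4W^2)$. The cost is at most $2W^2$, and at most $2W^2n_0=|Y|/2$ points are set aside.

Every compatible $f$ satisfies $f(z)\le f(y)+1$. So each $y$ that is not set aside has $\min_Zf\le f(y)+\varepsilon$. We repeat the procedure on the points set aside, which takes at most $1+\log_2|Y|$ passes. ∎

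### A.6 Proof of Theorem 3

Let $r=k-1$ and let $h\ge2$ be an integer. Set
$$D=h^r,\qquad\xi=\frac1{10rD},\qquad M=\frac2\xi .$$

**The domain.** For each nonempty binary string $w$ of length at most $D$, choose a unit vector $e_w$, so that distinct vectors have inner product at most $\xi/D$ in absolute value. Random sign vectors achieve this in dimension $O(D^3/\xi^2)$, by Hoeffding's inequality.

A *leaf* is a string $\ell$ of length $D$. Let $p_\ell$ be the sum of the $e_w$ over the nonempty prefixes $w$ of $\ell$. Let $\Theta$ be the convex hull of the points $p_\ell$, viewed in its affine hull. Its diameter is at most $R=2D$.

For $\theta\in\Theta$, fix a representation $\theta=\sum_\ell\pi_\ell p_\ell$ as a convex combination. Let $\pi_w$ be the total weight of the leaves that extend $w$. Then
$$|\langle e_w,\theta\rangle-\pi_w|\le\xi .$$

**The functions.** For a *level* $a\in\{0,\dots,r-1\}$, set $t_a=3(r-a)\xi$. An *$a$-block* is a string $v$ whose length is a multiple of $h^{a+1}$ smaller than $D$. Its *nodes* are its extensions $w$ of length $|v|+i(w)h^a$, where $1\le i(w)\le h$.

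For two extensions $w,w'$ of $v$, let $j(w,w')$ be the largest $j\le h$ such that they share a prefix of length $|v|+jh^a$. For any third extension $w''$,
$$j(w,w')\ge\min\big(j(w,w''),\,j(w',w'')\big).\tag{12}$$

For a node $w$ of an $a$-block, let $U_w(\theta)=M^{i(w)}(\langle e_w,\theta\rangle-t_a)$. Define $\mathcal L_\ell$ as the maximum of the zero function and of the affine *pieces*
$$M^{ah}\big(U_w(\theta)-M^{j(w,\ell)}\big).$$
The maximum runs over all levels $a$, all $a$-blocks $v$ that are prefixes of $\ell$, and all nodes $w$ of $v$. Each $\mathcal L_\ell$ is convex, and its pieces have gradients of norm at most $\Lambda=M^{rh}$.

At any $\theta\in\Theta$, the following properties hold.

**(a)** *Every piece of level $a$ is smaller than $M^{(a+1)h}$.* This follows from $\langle e_w,\theta\rangle-t_a\le1$.

**(b)** *If $|w|$ is a positive multiple of $h^a$ and $\pi_w\ge t_a+2\xi$, then every leaf $\ell$ that does not extend $w$ has $\mathcal L_\ell(\theta)\ge M^{ah}$.*

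We use downward induction on $a$. Let $v$ be the $a$-block of which $w$ is a node. If $\ell$ extends $v$, then $j(w,\ell)<i(w)$. The corresponding piece is at least
$$M^{ah}\big(M^{i(w)}\xi-M^{i(w)-1}\big)\ge M^{ah}.$$
Otherwise $v$ is nonempty, so $a<r-1$. Then $\pi_v\ge\pi_w\ge t_{a+1}+2\xi$, and we apply the statement to $v$ at level $a+1$.

**(c)** *If a piece of an $a$-block $v$ is positive, then every leaf that does not extend $v$ has value at least $M^{(a+1)h}$.*

This is vacuous if $v$ is empty. Otherwise $\pi_v\ge\pi_w>t_a-\xi=t_{a+1}+2\xi$, and (b) applies.

**The approximate minimizers are disjoint.** At $\theta=p_\ell$, all pieces of $\mathcal L_\ell$ are nonpositive. Indeed, $j(w,\ell)=i(w)$ if $w$ is a prefix of $\ell$, and $U_w<0$ otherwise. So $\min_\Theta\mathcal L_\ell=0$.

Now suppose that $\pi_\ell\le1/2$. Consider the $D$ strings obtained by flipping the last symbol of a nonempty prefix of $\ell$. One of them has weight at least $1/(2D)\ge t_0+2\xi$, so $\mathcal L_\ell(\theta)\ge1$ by (b). Hence the sets $\{\mathcal L_\ell<1\}$ are pairwise disjoint.

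**There are at most $r+1$ subgradients at each point.** First let $\theta$ be generic, meaning that distinct affine functions among the pieces and zero take distinct values at $\theta$. Each leaf then has a unique active affine function.

Call a leaf *low* if it minimizes $\mathcal L_\ell(\theta)$ over all leaves. All low leaves have the same active function, and hence the same gradient. Every other leaf has a positive active piece. It suffices to show that, for each level $a$, the leaves that are not low and have an active piece of level $a$ share one gradient.

Consider all leaves with a positive active piece of level $a$. By (a) and (c), each of them extends the blocks of all these pieces. The blocks are thus nested. Let $v$ be the longest, and let $w^\star$ maximize $U_w(\theta)$ over the nodes of $v$. Take one of these leaves $\ell$, with active node $w$. By (a) and (c), leaves that do not extend $v$ have larger values than $\ell$. There are three cases.

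- The block of the active piece is shorter than $v$. This piece depends only on the first $|v|$ symbols of $\ell$, so every leaf extending $v$ has it. Hence $\ell$ is low.
- The block is $v$ and $j(w,\ell)<j(w^\star,\ell)$. Then (12) gives $j(w,w^\star)\le j(w,\ell)$. By (12) again, every leaf $\ell'$ extending $v$ satisfies
$$\min\big(j(w,\ell'),\,j(w^\star,\ell')\big)\le j(w,\ell).$$
Since $U_{w^\star}\ge U_w$, the leaf $\ell'$ has a piece at least as large as $\mathcal L_\ell(\theta)$. Hence $\ell$ is low.
- The block is $v$ and $j(w,\ell)\ge j(w^\star,\ell)$. Then the piece of $w^\star$ is active for $\ell$. Its gradient $M^{ah}\nabla U_{w^\star}$ does not depend on $\ell$.

This proves the claim at generic points. Any other $\theta$ is a limit of generic points along which the active function of every leaf is constant. These functions remain active at $\theta$, so they provide at most $r+1$ subgradients there.

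**Conclusion.** At each $\theta$, let the observed sample be uniform on these at most $k$ subgradients. Each has probability at least $1/k\ge1-\eta$. This law therefore satisfies Assumptions 3 and 4, with $B_q=0$, for every $\mathcal L_\ell$. The output of the algorithm does not depend on $\ell$.

If $2DM^{rh}\varepsilon<1$, each output point is $\varepsilon\Lambda R$-optimal for at most one of the $2^D$ leaves. Success with probability $1/2$ then requires lists of size at least $2^{D-1}$.

Finally, $\log(2DM^{rh})=O_k(h\log h)$. We may thus take $h$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the result follows from $D=h^{k-1}$. ∎
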